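# Matching the Global Optimum of Smoothed Ranking Metrics in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct learning-to-rank methods add noise to the scores and optimize the resulting smooth but non-convex metric. StochasticRank reaches the global optimum of this objective in the limit, with no polynomial time bound. We show that the globally optimal quality can be attained in polynomial time. Fix a level of logistic noise. For NDCG with any cutoff, MAP, pairwise metrics, and every metric of a fixed number of top positions, we learn a ranker whose true quality is within $O(\sqrt{\log(nN)/N})$ of the smoothed optimum over bounded linear models. Here $N$ is the number of queries and $n$ is the list length. The labels are arbitrary, and the guarantee also holds online. It covers pairwise metrics although ranking even one query optimally is NP-hard for them. We also prove two limits. For MRR and ERR without a cutoff, no such algorithm exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With Gaussian noise, quasi-polynomial time suffices for NDCG and is necessary for statistical query algorithms.

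## 1. Introduction

Ranking metrics are piecewise constant in the scores, so most learning-to-rank (LTR) methods optimize a surrogate. Ustimenko and Prokhorenkova (2020) sought a direct method with global guarantees. Their StochasticRank algorithm smooths the metric by score noise and runs Langevin boosting. Its guarantee is asymptotic. Its bound on the inverse spectral gap is exponential in the inverse temperature, which must grow as the target error shrinks.

This leaves open whether global optimality can be achieved *efficiently*. There are three obstacles. The objective is non-convex, a list has $n!$ orderings, and for some metrics the best ordering of one list is hard to find even when the label distribution is known.

We overcome all three by attaining the optimal *value* without finding the optimal parameters. Our ranker is randomized, looks at the whole list, and is evaluated by the original discrete metric. For a fixed level of logistic noise, the results are:

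| Metric | Matching the smoothed global optimum |
|---|---|
| NDCG and other positional metrics, any cutoff | polynomial time |
| MAP, no cutoff | polynomial time |
| Pairwise metrics | polynomial time |
| ERR@$k$ and any other top-$k$ metric, $k$ fixed | polynomial time |
| MRR and ERR, no cutoff | NP-hard |

Two new results drive the algorithm. First, smoothed metrics extend to complex scores, with a bound and a strip width independent of $n$ (Section 4). Second, on one query we can efficiently find a ranking as good as *every* bounded smoothed linear model, even when the best ranking is out of reach (Section 5). Section 6 combines them into the main result, Theorem 3, and Section 7 gives the lower bounds. Proofs are in the appendix.

## 2. Related Work

**Surrogates.** No convex surrogate on score vectors is calibrated for average precision, ERR or pairwise disagreement (Calauzènes et al., 2012). Calibrated surrogates of higher dimension need a decoding step. For average precision this is a quadratic assignment problem (Ramaswamy et al., 2013), and for pairwise losses it is NP-hard (Cohen et al., 1999; Duchi et al., 2013).

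**Smoothed objectives.** The closest result is that of Shalev-Shwartz et al. (2011) for binary classification, which corresponds to $n=2$. Their kernel method matches the best halfspace with an $L$-Lipschitz sigmoid link to error $\eta$, using $(L/\eta)^{O(L)}$ time and samples. Random initialization handles Lipschitz losses in time exponential in $1/\eta$ (Zhang et al., 2015). Aubin-Frankowski et al. (2024) treat general perturbed combinatorial policies, with dimension-dependent optimization bounds. Chandrasekaran et al. (2024) and Diakonikolas and Kane (2026) study classification against a benchmark with perturbed features. We know of no earlier polynomial-time global guarantee for listwise metrics in this setting.

**Borrowed tools.** Cancelling Gaussian noise by imaginary noise comes from measurement-error statistics (Novick and Stefanski, 2002). We also use random features (Rahimi and Recht, 2008), semidefinite rounding (Nemirovski et al., 1999; Charikar and Wirth, 2004), and diagonal convexification (Androulakis et al., 1995). Our online reduction adapts ideas of Kakade et al. (2009) and Cutkosky and Orabona (2018). The statistical query bound uses periodic labels (Shamir, 2018) and the counting argument of Szörényi (2009).

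## 3. Problem Formalization

### 3.1. Ranking Metrics

Let $\pi_i$ be the position of document $i$. We write a metric as $\langle y,a(\pi)\rangle$, where $a(\pi)\in[0,1]^D$. The vector $y$ is determined by the labels and lies in a polytope $\mathcal Y\subseteq[-1,1]^D$. We consider four families.

- **Positional.** Here $a_i=w_{\pi_i}$ with $1=w_1\ge w_2\ge\dots\ge0$, and $\mathcal Y=\{y\ge0:\max_\pi\langle y,a(\pi)\rangle\le1\}$. For NDCG@$k$, take $w_j=\mathbb 1_{\{j\le k\}}/\log_2(1+j)$ and let $y$ be the gains divided by the ideal DCG.
- **Average precision (AP).** Here $a_{ij}=1/\max(\pi_i,\pi_j)$ for unordered pairs, including $i=j$, and $\mathcal Y=\{y\ge0:y_{ij}\le\min(y_{ii},y_{jj}),\ \sum_iy_{ii}\le1\}$. Binary labels $r$ give $y_{ij}=r_ir_j/\sum_lr_l$.
- **Pairwise.** Here $a_{ij}=\mathbb 1_{\{\pi_i<\pi_j\}}$ and $\mathcal Y=\{y\ge0:\sum y_{ij}\le1\}$. Preferences may be cyclic.
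- **Top-$k$, with $k$ fixed.** Here $a$ is the indicator vector of the ordered top $k$ documents, $D\le n^k$, and $\mathcal Y=[0,1]^D$.

We take all lists to have length $n\ge2$. The same algorithm and proofs apply to varying lengths up to $n$.

### 3.2. Model Assumptions

A query has a feature matrix $\Phi\in\mathbb R^{n\times m}$ whose rows have Euclidean norm at most 1. A smoothed linear model sorts $\Phi\theta+\sigma\varepsilon$ in decreasing order, where $\|\theta\|_2\le1$. The coordinates of $\varepsilon$ are independent, with density $f$ and distribution function $F$.

**Definition 1.** The noise is *regular* if $\log f$ extends holomorphically to $|\operatorname{Im}\zeta|<1$ and $|(\log f)'|\le1$ there.

Logistic noise is regular, since $(\log f)'(\zeta)=-\tanh(\zeta/2)$. It is admissible in the StochasticRank framework and is the noise used by YetiRank (see Lyzhin et al., 2023). Arithmetic, sampling, and evaluations of $f$ and $F$ have unit cost.

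### 3.3. Optimization Target

Let $e(z)$ be the expectation of $a(\pi)$ when $\pi$ sorts $z+\varepsilon$. For an arbitrary distribution of labeled queries, the target is the best expected smoothed metric:
$$\mathrm{OPT}_\sigma=\max_{\|\theta\|_2\le1}\mathbb E\,\langle y,e(\Phi\theta/\sigma)\rangle .$$

A quadratic penalty confines the optimizer to a ball, so regularized objectives are covered by rescaling $\sigma$. StochasticRank also shifts the noise in the direction $-r$ to penalize ties. Along this shift, every adjacent swap promotes a less relevant document. For the standard metrics, the shift can therefore only lower the target.

## 4. Stochastic Smoothing at Complex Scores

At complex scores, the probabilities of the $n!$ rankings can have exponentially large total modulus. The quantities a metric depends on nevertheless stay bounded.

**Theorem 1.** *For regular noise and each of the four families, $e$ extends holomorphically to $\{z\in\mathbb C^n:\|\operatorname{Im}z\|_\infty<\rho\}$. Here $\rho=1/20$ for the first three families and $\rho=1/(20k)$ for the last. On this set, every coordinate of $e(z)$ and every $\langle y,e(z)\rangle$ with $y\in\mathcal Y$ has modulus at most an absolute constant $M$. The extension can be evaluated to inverse-polynomial accuracy in randomized polynomial time.*

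This lets us perturb the parameters with almost no bias.

**Lemma 1.** *Let $g,g'$ be independent standard Gaussian vectors, $\zeta=\tau\Phi(g+\mathrm ig')$, and $x\in\mathbb R^n$. Every coordinate of*
$$\mathbb E\big[e(x+\zeta)\mathbb 1_{\{\|\operatorname{Im}\zeta\|_\infty<\rho\}}\big]-e(x)$$
*has modulus at most $2Mn\exp(-\rho^2/2\tau^2)$.*

## 5. Dominating the Smoothed Optimum on One Query

**Theorem 2.** *Fix $\sigma$, a regular noise, and one of the four families. Given $\Phi$, $v\in[-1,1]^D$ and $\eta\in(0,1)$, a randomized algorithm running in time $\operatorname{poly}(n,m,1/\eta)$ returns a ranking $\pi$ with*
$$\mathbb E\,\langle v,a(\pi)\rangle\ \ge\ \max_{\|\theta\|_2\le1}\langle v,e(\Phi\theta/\sigma)\rangle-\eta .$$

Sorting does this for positional metrics, and enumeration does it for top-$k$ metrics.

For the other two families, we assign independent arrival times to the documents. The objective is then nearly quadratic in the arrival densities. We subtract a penalty that makes it concave, and maximize. By semidefinite duality, a large penalty is needed only if some random perturbation has a large gain, and this gain repays the penalty. Noise keeps the benchmark away from the boundary, which leaves room for the perturbation. For AP, the non-quadratic remainder is repaid by reordering the top three documents.

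## 6. Global Optimization by Aggregation

### 6.1. Algorithm

For a horizon $N\ge2$, set
$$\tau^2=\frac{\rho^2}{2\log(nDN)},\qquad K=\exp\frac1{\sigma^2\tau^2},\qquad S=\lceil D^2N^2K\rceil .$$
Draw independent standard Gaussian vectors $g_s,g'_s$ for $s\le S$. Define
$$h_s(\Phi)=\operatorname{Re}e\big(\tau\Phi(g_s+\mathrm ig'_s)\big)$$
if $\|\tau\Phi g'_s\|_\infty<\rho$, and $h_s(\Phi)=0$ otherwise. Maintain weights $\lambda$ on $\{1,\dots,S\}$ by Hedge (Freund and Schapire, 1997). On query $t$:

1. Compute $u_t=\sum_s\lambda_sh_s(\Phi_t)$.
2. Run $T=O(D^2N^2)$ steps of projected online gradient ascent on $\mathcal Y$ (Zinkevich, 2003). At the iterate $v_l$, apply Theorem 2 with $v=v_l$ and $\eta=1/N$ to get a ranking $\pi^l$. Use the gain function $v\mapsto\langle v,u_t-a(\pi^l)\rangle$.
3. Output $\pi^l$ for a uniformly random $l$.
4. Observe $y_t$. Give expert $s$ the gain $\langle y_t-\bar v_t,h_s(\Phi_t)\rangle$, where $\bar v_t$ is the mean of the $v_l$.

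**Theorem 3.** *Take a regular noise and one of the four families. For every fixed sequence of $N$ labeled queries, the outputs $\hat\pi_t$ satisfy*
$$\max_{\|\theta\|_2\le1}\sum_t\langle y_t,e(\Phi_t\theta/\sigma)\rangle-\mathbb E\sum_t\langle y_t,a(\hat\pi_t)\rangle=O\Big(\big(1+\tfrac1{\rho\sigma}\big)\sqrt{N\log(nDN)}\Big).$$
*The running time is $\operatorname{poly}(m)\,(nN)^C$, where $C$ depends only on $\sigma$ and, for top-$k$ metrics, on $k$.*

The proof gives $C=O(1+\sigma^{-2})$ for positional metrics, and $C=\exp(O(1+1/\sigma))$ for AP and pairwise metrics.

### 6.2. Generalization

On an i.i.d. sample, keep the weights from a uniformly random round and use steps 1–3 as the ranker. The weights of round $t$ are independent of query $t$, so Theorem 3 gives the following.

**Corollary 1.** *For positional metrics, MAP and pairwise metrics, the expected test quality is at least*
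$$\mathrm{OPT}_\sigma-O\big((1+\sigma^{-1})\sqrt{\log(nN)/N}\big).$$
*The same holds for top-$k$ metrics, with a constant depending on $k$.*

Unlimited computation could save at most the logarithmic factor.

**Statement 1.** *For logistic noise, $\sigma\le1$ and $N\ge\sigma^{-2}$, every learner falls short of $\mathrm{OPT}_\sigma$ by $\Omega(1/(\sigma\sqrt N))$ in NDCG@1 on some distribution.*

## 7. Limits of Direct Optimization

### 7.1. Reciprocal Rank

MRR is the expected inverse position of the first relevant document. ERR coincides with it for labels in $\{0,1\}$.

**Theorem 4.** *Fix $\sigma$ and a regular or Gaussian noise. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no ranker trained and evaluated in time $\operatorname{poly}(n,m,1/\eta)$ has expected MRR at least $\mathrm{OPT}_\sigma-\eta$ on every distribution. This holds even with at most four relevant documents per query.*

With at most two relevant documents, the reciprocal rank is $a_{ii}$ or $a_{ii}+a_{jj}-a_{ij}$ in the AP representation. Theorem 3 then applies with $\mathcal Y=\{y\in[-1,1]^D:\|y\|_1\le3\}$ and $3M$ in place of $M$.

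### 7.2. Gaussian Smoothing

StochasticRank is implemented with Gaussian noise, which is not regular.

**Statement 2.** *For Gaussian noise, fixed $\sigma$ and positional metrics, expected quality $\mathrm{OPT}_\sigma-O(\log(nN)/\sqrt N)$ is attainable in time $\operatorname{poly}(m)\exp(O(\log^2(nN)))$.*

A *statistical query* learner accesses the data through an oracle. The oracle returns the mean of any $[-1,1]$-valued function of a labeled query, up to an additive tolerance.

**Theorem 5.** *Take Gaussian noise, and fix $\sigma>0$ and $b\ge1$. Suppose a statistical query learner with tolerance $\eta^b$ has expected NDCG@1 at least $\mathrm{OPT}_\sigma-\eta$ whenever $n,m\le1/\eta$. Then it makes $\exp(\Omega(\log^2(1/\eta)))$ oracle calls as $\eta\to0$.*

## 8. Conclusion

At a fixed level of logistic noise, the global optimum of direct LTR can be matched in polynomial time for NDCG, MAP, pairwise and top-$k$ metrics. For untruncated MRR and ERR this is NP-hard. These are complexity results: the degree of the polynomial grows as $\sigma$ decreases, and we make no claim of practical speed. Two questions remain open: the best degree for MAP, and the complexity of MRR with three relevant documents.

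# Appendix

## A. Proof of Theorem 1

In this section $c,C$ are positive absolute constants.

For real $x$ and $|b|\le1/10$, regularity gives $|f(x+\mathrm ib)-f(x)|\le\gamma f(x)$ with $\gamma=10|b|/9$. The density is integrable and has a Lipschitz logarithm, so it vanishes at $\pm\infty$. Its integral along each of these horizontal lines is therefore 1. Integrating over half-lines extends $F$ holomorphically, with
$$|F(x+\mathrm ib)-F(x)|\le\gamma\min\{F(x),1-F(x)\}.\tag{1}$$

Fix $z$ with $\|\operatorname{Im}z\|_\infty<\rho$, and let $x=\operatorname{Re}z$. For $\zeta=t+\mathrm ib$ with $|b|\le1/20$, put
$$p_j=1-F(\zeta-z_j),\qquad q_j=1-F(t-x_j),\qquad\kappa_j=\min(q_j,1-q_j).$$
Then $|p_j-q_j|\le\kappa_j/9$. The real-line integrals below are holomorphic in $z$ by dominated convergence, and they define the extension.

### A.1. Pairwise Metrics and AP

For pairwise metrics, $e_{ij}=\int f(t-z_i)F(t-z_j)\,dt$, which is bounded by (1).

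For AP, given a set $A$ of one or two documents, let
$$k_A=\int_0^1(1-u)^{|A|-1}\prod_{l\notin A}(1-up_l)\,du.\tag{2}$$
For real scores this is $\mathbb E[1/(|A|+X)]$, where $X$ counts the documents outside $A$ with noisy score above $t$. Hence
$$e_{ii}=\int f(t-z_i)k_{\{i\}}\,dt,\qquad e_{ij}=\int\big(f(t-z_i)p_j+f(t-z_j)p_i\big)k_{\{i,j\}}\,dt .$$
Since $|1-up_l|\le\exp(-8uq_l/9)$, we have $|k_A|\le C/(1+\sum_lq_l)$. This bounds each coordinate. Also, $y_{ij}\le y_{ii}$ gives
$$|\langle y,e\rangle|\le C\sum_iy_{ii}\int f(t-x_i)\frac{1+\sum_j|p_j|}{1+\sum_jq_j}\,dt\le C.$$

### A.2. Top-$k$ Metrics

The coordinate of the tuple $(i_1,\dots,i_k)$ is
$$\int_{t_1>\dots>t_k}\prod_lf(t_l-z_{i_l})\prod_{j\notin\{i_1,\dots,i_k\}}F(t_k-z_j)\,dt .$$
Take $\gamma=1/(18k)$ and consider the distribution function $\tilde F=F^{1-2\gamma}$. It satisfies
$$\tilde F\ge F+2\gamma F(1-F),\qquad\tilde F'\ge(1-2\gamma)f.$$
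By (1), the modulus of the coordinate is at most $\big(\frac{1+\gamma}{1-2\gamma}\big)^k\le2$ times the probability of the tuple under scores $x$ and noise $\tilde F$. Thus $\|e(z)\|_1\le2$.

### A.3. Positional Metrics

Here $e=Pw$, with
$$P_{i,s+1}=\int f(\zeta-z_i)\,c_{is}(\zeta)\,d\zeta,\qquad\sum_sc_{is}u^s=\prod_{j\ne i}(1-p_j+p_ju).$$
The coefficients $c_{is}$ can be exponentially large on the real axis, so we move the contour.

**The contour.** Each $\operatorname{Im}p_j$ vanishes at $b=\operatorname{Im}z_j$, and its derivative in $b$ is $-\operatorname{Re}f(\zeta-z_j)<0$. So for each $t$ there is a unique $b(t)\in(-\rho,\rho)$ at which $\mu=\sum_jp_j$ is real, and $b(t)$ is smooth. By Cauchy's theorem we may integrate along $\zeta(t)=t+\mathrm ib(t)$.

Let $\psi(t)=\sum_jf(t-x_j)$. Then $\mu'=-\zeta'\psi\,(1+\beta)$ for some complex $\beta$ with $|\beta|\le1/9$. Since $\mu'$ is real, $|b'|\le1/8$. Also $|\mu'|\ge8\psi/9$, so $\mu$ decreases from $n$ to $0$.

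Put $V=1+\sum_j\kappa_j$. As $|V'|\le\psi$ almost everywhere, $V$ is a 2-Lipschitz function of $\mu$. Extend it by continuity to $[0,n]$.

**The coefficients.** Write $p_j=\alpha_j+\mathrm i\beta_j$ and $\chi_j=\alpha_j-|p_j|^2$. The bound $|p_j-q_j|\le\kappa_j/9$ gives
$$0\le\alpha_j\le1,\qquad|\beta_j|\le\kappa_j,\qquad\alpha_j(1-\alpha_j)\le2\kappa_j,\qquad\chi_j\ge\kappa_j/3.$$
Let $u=\exp(\lambda+\mathrm i\omega)$ with $|\lambda|\le1$ and $|\omega|\le\pi$, and let $d_j=1-\alpha_j+\alpha_j|u|^2$. Expanding the square,
$$|1-p_j+p_ju|^2=d_j-\chi_j|1-u|^2-2\beta_j\operatorname{Im}u\le d_j\exp\Big(-\frac{\chi_j|1-u|^2+2\beta_j\operatorname{Im}u}{d_j}\Big).$$
We have $c\le d_j\le C$, and
$$\log d_j\le2\lambda\alpha_j+C\lambda^2\kappa_j,\qquad|d_j^{-1}-1|\le C|\lambda|,\qquad|1-u|^2\ge c\omega^2.$$
On the contour, $\sum_j\beta_j=0$ and $\sum_j\alpha_j=\mu$. Omitting $j=i$ changes these sums by at most 1. Therefore
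$$\log\prod_{j\ne i}|1-p_j+p_ju|\le\lambda\mu+C(1+\lambda^2V+|\lambda\omega|V)-c\omega^2V.$$
Take $|\lambda|=V^{-1/2}$, with the sign of $s-\mu$. Cauchy's coefficient formula gives
$$|c_{is}|\le CV^{-1/2}\exp\big(-|s-\mu|/\sqrt V\big).\tag{3}$$

**Row and column sums.** Summing (3) over $s$ gives $\sum_s|P_{i,s+1}|\le C$. Summing over $i$ and changing variables gives
$$\sum_i|P_{i,s+1}|\le C\int_0^nV^{-1/2}\exp\big(-|s-\mu|/\sqrt V\big)\,d\mu.$$
Let $V_s$ be the value of $V$ at $\mu=s$. Where $|\mu-s|\le V_s/4$, we have $V_s/2\le V\le3V_s/2$. Elsewhere $V\le6|\mu-s|$, so the integrand is at most $\exp(-\sqrt{|\mu-s|/6})$. Both regions contribute $O(1)$.

Thus $(|P_{ij}|/C)$ is doubly substochastic, and so is dominated entrywise by a mixture of permutation matrices. It follows that $|e_i|\le C$ and $|\langle y,Pw\rangle|\le C\max_\pi\langle y,a(\pi)\rangle\le C$.

### A.4. Evaluation

Each coordinate is the integral of a bounded function against shifted copies of $f$, so it can be estimated by sampling. The integrands require only polynomial multiplication and, in A.3, bisection for $b(t)$. ∎

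## B. Proof of Theorem 2

It remains to treat AP and pairwise metrics, and we may assume $n\ge3$. Put $B=1/\sigma$. Constants $c,C$ now depend on $\sigma$, with $C$ and $1/c$ at most $\exp(O(1+B))$. Let $\theta$ be a maximizer and $z^*=\Phi\theta/\sigma\in[-B,B]^n$.

For AP, the sums $\sum_ia_{ii}$ and $\sum_{i<j}a_{ij}$ do not depend on the ranking. We may therefore center $v$ so that its diagonal and off-diagonal entries each sum to zero. Set
$$\nu=n^{-1}\sum_i|v_{ii}|+n^{-2}\sum_{i<j}|v_{ij}|.$$
For pairwise metrics, set $\nu=0$. In both cases $|\langle v,a(\pi)\rangle|\le2n^2$.

### B.1. Arrival Profiles

Split $[0,1]$ into $J$ equal cells. A *profile* $\phi$ consists of $n$ probability densities that are constant on cells, take values in $[\frac12e^{-2B},2e^{2B}]$, and satisfy $\sum_i\phi_i=n$. The equality constraints define an affine space $\mathcal A\subset\mathbb R^{nJ}$. Draw independent arrival times from $\phi$, rank the documents in order of arrival, and let $G(\phi)=\mathbb E\langle v,a(\pi)\rangle$.

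For $z\in[-B,B]^n$, the map $t\mapsto\frac1n\sum_j(1-F(t-z_j))$ is a decreasing bijection onto $(0,1)$. Call its inverse $t_z(s)$. Applying the map to the noisy scores preserves the ranking and gives arrival densities
$$\frac{n\,f(t_z(s)-z_i)}{\sum_jf(t_z(s)-z_j)}\in[e^{-2B},e^{2B}].$$
Let $\phi^z$ be their cell averages. The two models can be coupled to give the same ranking unless two documents share a cell. So $J=\lceil Cn^4/\eta\rceil$ ensures $|G(\phi^z)-\langle v,e(z)\rangle|\le\eta$.

Moreover, $0\le\partial t_z/\partial z_j\le e^{2B}/n$ and $|(\log f)'|\le1$. Hence
$$\|\phi_i^z-\phi_i^{z'}\|_\infty\le C\big(|z_i-z_i'|+\|z-z'\|_1/n\big).\tag{4}$$
Write $\phi^*=\phi^{z^*}$.

### B.2. The Objective Is Nearly Quadratic

**Lemma 2.** *There is an explicit quadratic polynomial $q$ such that $G-q$ is $C_1\nu$-Lipschitz on profiles in the sup norm.*

*Proof.* Let $p_i(s)=\int_0^s\phi_i$. For pairwise metrics, $G=\sum_{i\ne j}v_{ij}\int p_i\phi_j$ is already quadratic. For AP, with $k_A$ as in (2),
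$$\mathbb Ea_{ii}=\int_0^1\phi_ik_{\{i\}}\,ds,\qquad\mathbb Ea_{ij}=\int_0^1(\phi_ip_j+\phi_jp_i)k_{\{i,j\}}\,ds.$$
Define $q$ by replacing the product in (2) with $e^{-uns}$. Since $\sum_lp_l=ns$, the replacement error is
$$e^{-uns}\Big[e^{u\sum_{l\in A}p_l}\prod_{l\notin A}\beta(up_l)-1\Big],\qquad\beta(x)=(1-x)e^x.$$
On $[0,1]$ we have $0\le\beta\le1$, $\beta(0)=1$ and $|\beta'(x)|\le3x$. Also $p_l\le\min(1,Cs)$, and $p_l(s)$ is $s$-Lipschitz in $\phi$. So both the bracket and its Lipschitz constant are at most $C(us+nu^2s^2)$ in absolute value.

After integration in $u$, the error in $k_A$ and its Lipschitz constant are at most $C/(n(1+ns))$. The factor $\phi_ip_j+\phi_jp_i$ and its Lipschitz constant are at most $Cs$. Integrating in $s$ gives a Lipschitz constant $C/n^2$ for each off-diagonal term, and at most $C/n$ for each diagonal term. ∎

**Lemma 3.** *For AP, sample a ranking from any profile $\phi$ and reorder its first three documents optimally. The expected value is at least $G(\phi)+c_1\nu$.*

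*Proof.* Each ordered triple comes first with probability at least $c/n^3$. To see this, require it to arrive in the successive thirds of $[0,e^{-2B}/(4n)]$, and require all other documents to arrive later.

Reordering affects only the terms inside the triple. Let $R_{ijl}$ be the range of their total over the six orders. The expected gain is at least $c$ times the average of $R_{ijl}$ over triples.

Starting from the order $(i,j,l)$, the two adjacent swaps lower the total by
$$(v_{ii}-v_{jj})/2\qquad\text{and}\qquad(v_{jj}-v_{ll}+v_{ij}-v_{il})/6.$$
Hence $|v_{ii}-v_{jj}|\le2R_{ijl}$ and $|v_{ij}-v_{il}|\le8R_{ijl}$.

A centered variable $X$ with an independent copy $X'$ satisfies $\mathbb E|X|\le\mathbb E|X-X'|$. Apply this to a uniform diagonal entry and to a uniform off-diagonal entry. In the second case, compare disjoint pairs $\{i,j\}$ and $\{l,l'\}$ through $\{i,l\}$. This bounds $\nu$ by a constant times the average range. ∎

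Fix $\delta=\min\{e^{-2B}/6,\ c_1/(3C_1)\}$. By Lemmas 2 and 3, every $\phi\in\mathcal A$ with $\|\phi-\phi^*\|_\infty\le3\delta$ is a profile and yields a ranking of expected value at least
$$G(\phi^*)+q(\phi)-q(\phi^*).\tag{5}$$

### B.3. Dominating the Quadratic

Let $H$ be the symmetric matrix of the quadratic part of $q$. Its entries are polynomially bounded. Let $\mathcal T$ be the direction space of $\mathcal A$.

**The perturbation.** Maximize $\langle H,\Sigma\rangle$ over $\Sigma\succeq0$ with range in $\mathcal T$ and diagonal entries at most 1. The dual problem minimizes $\operatorname{tr}W$ over nonnegative diagonal $W$ with $W\succeq H$ on $\mathcal T$. Both are strictly feasible. So in polynomial time we find a feasible pair with $\langle H,\Sigma\rangle\ge\operatorname{tr}W-\eta$.

Let $L$ be a large constant multiple of $\log(nJ/\eta)$. Draw $Z\sim\mathcal N(0,\Sigma)$, and replace it by 0 if $\|Z\|_\infty>\sqrt L$. By symmetry and the Gaussian tail bound,
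$$Z\in\mathcal T,\qquad\mathbb EZ=0,\qquad\mathbb E\,Z^\top HZ\ge\operatorname{tr}W-2\eta.\tag{6}$$

**The center.** Call $z$ *good* if
$$\|\phi^z-\phi^*\|_\infty\le\delta,\qquad(\phi^z-\phi^*)^\top W(\phi^z-\phi^*)\le\frac{\delta^2}L\operatorname{tr}W.\tag{7}$$
Let $z$ be $\tau_0\Phi g$ clipped to $[-B,B]^n$, where $\tau_0^2=c_2\delta^2/L$.

Suppose first that $g\sim\mathcal N(B\theta/\tau_0,I)$. By (4), each coordinate of $\phi^z-\phi^*$ has second moment at most $C\tau_0^2$, and the expected sup norm is at most $C\tau_0\sqrt{\log n}$. For small $c_2$, Markov's inequality shows that $z$ is good with probability at least $1/2$.

The likelihood ratio of this law to $\mathcal N(0,I)$ has second moment at most $\exp(B^2/\tau_0^2)$. By Cauchy–Schwarz, a standard Gaussian $g$ therefore gives a good $z$ with probability at least $\frac14\exp(-B^2/\tau_0^2)\ge(\eta/n)^C$.

**The concave program.** Given $z$, maximize
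$$q(\phi)-(\phi-\phi^z)^\top W(\phi-\phi^z)$$
to accuracy $\eta$ over $\phi\in\mathcal A$ with $\|\phi-\phi^z\|_\infty\le\delta$. The objective is concave on $\mathcal A$. Call the solution $\hat\phi$, and put $\phi=\hat\phi+\delta Z/\sqrt L$. This is always a profile.

If $z$ is good, then $\phi^*$ is feasible, and (7) gives
$$q(\hat\phi)\ge q(\phi^*)-\frac{\delta^2}{L}\operatorname{tr}W-\eta.$$
By (6), $\mathbb Eq(\phi)\ge q(\phi^*)-3\eta$. Also $\|\phi-\phi^*\|_\infty\le3\delta$. So (5) gives a ranking of expected value at least $\langle v,e(z^*)\rangle-4\eta$.

Each such ranking is at least its mean minus $\eta$ with probability $\Omega(\eta/n^2)$. Draw polynomially many centers and polynomially many rankings for each, and return the best. Its value is at least $\langle v,e(z^*)\rangle-5\eta$, except with probability $\eta/n^2$. Rescaling $\eta$ completes the proof. ∎

## C. Global Optimization

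### C.1. Proof of Lemma 1

Let $E$ be the event $\|\zeta\|_\infty<\rho$, so that $\mathbb P(E^c)\le n\exp(-\rho^2/2\tau^2)$. Both $E$ and the law of $\zeta$ are invariant under multiplication by a unit complex number. On $E$, the map $w\mapsto e(x+w\zeta)$ is holomorphic near the closed unit disc. The mean value property gives $\mathbb E[e(x+\zeta)\mathbb 1_E]=e(x)\mathbb P(E)$. The two remaining terms are each at most $M\,\mathbb P(E^c)$ per coordinate. ∎

### C.2. Proof of Theorem 3

Fix $\theta$. Put $e_t=e(\Phi_t\theta/\sigma)$ and $\theta'=\theta/(\sigma\tau)$. The weights $\ell_s=\exp(\langle g_s,\theta'\rangle-\|\theta'\|_2^2/2)$ have mean 1 and second moment at most $K$. Weighting by $\ell_s$ shifts $g_s$ by $\theta'$, so Lemma 1 gives
$$\|\mathbb E\,\ell_sh_s(\Phi_t)-e_t\|_1\le2M/N.$$
Let $\lambda_s^*=\ell_s/\sum_{s'}\ell_{s'}$ and $u_t^*=\sum_s\lambda_s^*h_s(\Phi_t)$. Passing to the sample mean and normalizing the weights each cost at most $DM\sqrt{K/S}\le M/N$ in expected $\ell_1$ norm. Hence
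$$\mathbb E\|u_t^*-e_t\|_1\le4M/N.\tag{8}$$

Let $\bar a_t$ be the mean of the vectors $a(\pi^l)$ in round $t$. Online gradient ascent has average regret $O(MD/\sqrt T)$, which is at most $1/N$ for a suitable $T$. So
$$\langle y_t,u_t-\bar a_t\rangle\le\frac1T\sum_l\langle v_l,u_t-a(\pi^l)\rangle+\frac1N.$$
By Theorem 2, the right side has expectation at most $\mathbb E\langle\bar v_t,u_t-e_t\rangle+2/N$. Therefore
$$\mathbb E\langle y_t,e_t-\bar a_t\rangle\le\mathbb E\langle y_t-\bar v_t,e_t-u_t\rangle+2/N.$$

The expert gains lie in $[-2M,2M]$. For every realization, Hedge guarantees
$$\sum_t\langle y_t-\bar v_t,u_t^*-u_t\rangle\le2M\sqrt{2N\log S}.$$
Together with (8), this bounds the regret by $2M\sqrt{2N\log S}+8M+2$.

Since $K=(nDN)^{2/(\rho\sigma)^2}$, both the regret bound and the time bound follow. Each $\mathcal Y$ has an efficient separation oracle, so the projections take polynomial time. Computing all quantities to sufficiently small inverse-polynomial error adds $O(1)$ to the regret. ∎

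### C.3. Proof of Statement 1

Take $d=\lfloor\sigma^{-2}\rfloor$ equally likely queries. Query $j$ has two documents, whose features are the $j$-th basis vector and 0. Exactly one is relevant, and it is the first with probability $(1+\beta s_j)/2$, for uniformly random signs $s_j$.

The choice $\theta=\sigma s$ has quality $1/2+c_0\beta$ for an absolute $c_0>0$. Let $\beta=c\sqrt{d/N}$. By Pinsker's inequality, flipping one sign changes the law of the sample by $O(c)$ in total variation. Any learner thus has average quality at most $1/2+O(c\beta)$. Take $c$ small. ∎

## D. Proof of Theorem 4

We reduce from positive 1-in-3 SAT, which is NP-complete (Schaefer, 1978). Given a formula on $d$ variables, use the document types $0,*,1,\dots,d$. Type 0 has zero features, and the other types have orthonormal features. There is a single list, with $R$ documents of each type, so $n=R(d+2)$.

For real variables $V_j$ indexed by types, let $U_j=V_0-V_j$ and
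$$P(V)=U_*^4-64\sum_{j=1}^dU_j^2(U_j-U_*)^2-64\sum_{\text{clauses }\{i,j,l\}}U_*^2(U_i+U_j+U_l-U_*)^2.$$
If $P(V)>0$, then each $U_j/U_*$ is within $1/4$ of $\{0,1\}$, and each clause sum of these ratios is within $1/8$ of 1. Rounding them satisfies the formula.

**Labels.** Write $P=\sum_\alpha P_\alpha V_{\alpha_1}V_{\alpha_2}V_{\alpha_3}V_{\alpha_4}$, summing over all quadruples of types, and let $\Lambda=1+\max|P_\alpha|$. Draw $\alpha$ with probability $(\Lambda-P_\alpha)/Z$, where the normalizer $Z$ is polynomially bounded. Independently draw a uniform document of each type $\alpha_1,\dots,\alpha_4$, and mark the drawn documents as relevant.

The reciprocal rank equals
$$1-\sum_{t<n}\frac{\mathbb 1_{\{\text{no relevant document in the top }t\}}}{t(t+1)}.$$
For a given ranking, let $V_j(t)$ be the fraction of type $j$ outside the top $t$. The sum $\sum_jV_j(t)=(n-t)/R$ does not depend on the ranking. The expected reciprocal rank is therefore
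$$c_*+\frac1Z\sum_{t<n}\frac{P(V(t))}{t(t+1)}\tag{9}$$
for a computable constant $c_*$. If the formula is unsatisfiable, no ranking exceeds $c_*$.

**Satisfiable formulas.** Give weight $(d+1)^{-1/2}$ to type $*$ and to the true variables, and weight 0 to the rest. The scaled scores $z_j$ then equal 0 or $\Delta=1/(\sigma\sqrt{d+1})$.

Let $\vartheta$ be the largest sup distance between $F$ and the empirical noise distribution function of a type. For one type, this distance exceeds $x$ with probability at most $2e^{-2Rx^2}$ (Massart, 1990). Hence $\mathbb E\vartheta^2\le(d+2)/R$. If $x_t$ is the $t$-th largest noisy score, then $|V_j(t)-F(x_t-z_j)|\le\vartheta$.

Each subtracted term of $P$ is 64 times the square of a product of two factors. One factor is at most $8\vartheta$ in modulus, and the other is at most $t/R$. So the subtracted terms contribute at most $\operatorname{poly}(d)/R^2$ in expectation to the sum in (9).

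For $R$ a large polynomial in $d$, we have $\vartheta\le c\Delta$ with probability at least $1/2$, for any chosen constant $c>0$. On this event, with $c$ small, $\Omega(n)$ of the $x_t$ lie in $[0,1]$. For these $t$ we have $U_*(t)=\Omega(\Delta)$, since $f$ is positive and continuous. The term $U_*^4$ thus contributes $\Omega(\Delta^4/n)=1/(\operatorname{poly}(d)R)$.

For a sufficiently large polynomial $R$, it follows that $\mathrm{OPT}_\sigma\ge c_*+1/\operatorname{poly}(d)$. Run the learner with $\eta$ equal to half this gap, and estimate its expected MRR by independent repetitions. This decides satisfiability. ∎

## E. Gaussian Smoothing

### E.1. Proof of Statement 2

Let $R=2\sqrt{\log(nN)}$. Define $\psi$ by $\psi(0)=0$ and
$$\psi'(x)=\mathbb E\,\mathrm{clip}_{[-2R,2R]}(x+\xi),\qquad\xi\sim\mathcal N(0,1).$$
As a Gaussian convolution, $\psi'$ is entire, and $|\psi'|\le4R$ on $|\operatorname{Im}x|\le1$. The function $\psi$ is even and convex, and $|\psi'(x)-x|\le e^{-R^2/2}$ on $[-R,R]$.

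The density proportional to $e^{-\psi}$ is therefore within $O(Re^{-R^2/2})=O(1/(nN))$ of the Gaussian in total variation. Using it changes $\mathrm{OPT}_\sigma$ by $O(1/N)$. This noise becomes regular when multiplied by $4R$, and its density is computable by quadrature. Apply Corollary 1 with $\sigma/(4R)$ in place of $\sigma$. ∎

### E.2. Proof of Theorem 5

Here $f,F$ are Gaussian. Let $X$ be the maximum of $R$ independent noise variables. Let $p=RfF^{R-1}$ be its density, $\chi$ its characteristic function, and $\ell=\log R$.

**Lemma 4.** *There is an absolute $A\ge1$ such that, for large $R$, some $\omega_0\in[\ell^{3/2}/10,R^A]$ satisfies $|\chi|\ge R^{-A}$ on $[\omega_0,\omega_0+R^{-A}]$.*

*Proof.* Define $t_0\sim\sqrt{2\ell}$ by $R(1-F(t_0))=\ell$. Uniformly for complex $|w|\le4$, the Gaussian tail integral gives
$$R(1-F(t_0+w/t_0))=\ell e^{-w}(1+o(1)).$$
Hence $\log|p(t_0+w/t_0)|=-\ell\operatorname{Re}e^{-w}+o(\ell)$.

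Let $\tilde p$ be the Fourier inversion integral of $\chi$ restricted to $|\omega|\le\Lambda=\ell t_0/10$. On the same disc, $|\tilde p|\le\Lambda R^{0.4}$. So $|p-\tilde p|$ is at least 1 at $w=\mathrm i\pi$ and at most $R^{56}$ throughout.

Apply the two-constants theorem on the upper half-disc. It gives a real point where $|p-\tilde p|\ge R^{-A_0}$, with $A_0$ absolute. Thus $\int_\Lambda^\infty|\chi|\ge R^{-A_0}$.

Finally, $|\chi(\omega)|\le\|p''\|_1/\omega^2=O(R^3/\omega^2)$. So $|\chi|\ge R^{-O(1)}$ at some point of $[\Lambda,R^{O(1)}]$. The bound $|\chi'|\le\mathbb E|X|\le R$ extends this to an interval of length $R^{-O(1)}$. ∎

**The distributions.** Take $R=\lfloor\eta^{-1/(5A)}\rfloor$ and $m=\lfloor c\log^2(1/\eta)\rfloor$. Draw $g\sim\mathcal N(0,I_m)$. Put $x=g/(2\sqrt m)$, or $x=0$ if this vector has norm above 1. The latter happens with probability at most $e^{-m/2}$.

The list has $R$ documents with features $x$ and $R$ with zero features. For a unit vector $\theta$, let $z_\theta=\langle g,\theta\rangle/(2\sigma\sqrt m)$, which has variance $s^2=1/(4\sigma^2m)$. Draw a sign $Y$ with conditional mean $\beta_\theta(g)=\sin(\omega_0z_\theta)$. The first group is relevant if $Y=1$, and the second otherwise. Choose $c$ so small that $\exp(-s^2\omega_0^2/2)\le\eta^{4b}$.

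**The optimum.** For an independent copy $X'$ of $X$,
$$\mathbb E\operatorname{sign}(z+X-X')=\frac2\pi\int_0^\infty|\chi(\omega)|^2\frac{\sin\omega z}\omega\,d\omega .$$
Also,
$$\mathbb E\sin(\omega_0z_\theta)\sin(\omega z_\theta)=\tfrac12\big(e^{-s^2(\omega-\omega_0)^2/2}-e^{-s^2(\omega+\omega_0)^2/2}\big).$$
This is nonnegative for $\omega>0$, and at least $1/4$ on the interval of Lemma 4. For small $\eta$, it follows that
$$\mathrm{OPT}_\sigma\ge\tfrac12+\Omega(R^{-4A})-e^{-m/2}\ge\tfrac12+4\eta.$$

**Counting.** Random sign vectors give a set $\Theta$ of $\lfloor e^{m/20}\rfloor$ unit vectors with pairwise inner products at most $1/2$ in modulus. For distinct $\theta,\theta'\in\Theta$, we have $\|\theta\pm\theta'\|_2\ge1$, so $|\mathbb E\beta_\theta\beta_{\theta'}|\le\eta^{4b}$.

Write an oracle request as $q_0(g)+Yq_1(g)$, with $|q_1|\le1$. Suppose that $|\mathbb Eq_1\beta_\theta|>\eta^b$ for $J$ members of $\Theta$. Cauchy–Schwarz gives $J^2\eta^{2b}\le J+J^2\eta^{4b}$, so $J\le2\eta^{-2b}$.

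Let the oracle answer $\mathbb Eq_0$ whenever the tolerance allows. Fix the learner's random choices, and count the evaluation of its final ranker as one more request. After $Q$ calls, the ranker has quality at most $1/2+\eta$ for all but $2(Q+1)\eta^{-2b}$ members of $\Theta$. Average quality at least $1/2+3\eta$ therefore requires
$$Q+1\ge\eta^{2b+1}|\Theta|=\exp(\Omega(\log^2(1/\eta))).\qquad∎$$
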